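# A SHORT PROOF OF THE LIMITING EQUATION OF SYMMETRIC SNE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Séjourné, Couillet and Comon stated that the critical points of symmetric SNE asymptotically solve an explicit equation of fixed size, when the number $n$ and the dimension $p$ of clustered data grow proportionally. This note gives a complete and elementary proof, for both normalizations of the algorithm and for any number of classes and output dimensions. A single covariance inequality handles the non-linearity: it shows that every critical point has diameter $O(p^{-1/2})$. The equation then holds up to an error $O(p^{-1/2})$, and this rate is sharp.

For three balanced classes on a line, a cubic identity yields the ellipse found by the same authors. It also shows that the ellipse is only a limiting object: up to translation, there are exactly twelve non-constant solutions.

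***Index Terms***— stochastic neighbor embedding, critical points, large dimensional asymptotics, covariance inequality

## 1. INTRODUCTION

Stochastic neighbor embedding [1] and its symmetric version SSNE [2] draw a dataset in low dimension by minimizing a non-convex cost. Gradient descent can only be expected to find a critical point, so one would like a description valid for all critical points. Séjourné, Couillet and Comon [3, Theorem 1] give such a description for a mixture of $k$ point masses in $\mathbb R^p$: the class positions $\tilde Y$ satisfy $\|L\tilde Y\|\to0$ for an explicit $k\times k$ matrix $L$.

The only argument we know for this theorem is the sketch in [3], which expands the input affinities in the manner of [4]. The expansion alone does not suffice. Its remainder is $O(p^{-2})$, but $L$ carries weights of order $n^2$, so it bounds $\|L\tilde Y\|$ only by a constant times the diameter of $\tilde Y$. The real task is to show that this diameter vanishes at every critical point.

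Earlier work does not provide this. The analyses [5, 6] concern cluster formation in the first phase of t-SNE. Weinkove [7] bounds the diameter along the SSNE gradient flow, with constants that depend on $n$ and on the initial point. The closest result is that of Li and Mossel [8], who show that global minimizers of t-SNE shrink to a point when the affinities are nearly uniform. They need no class structure, but their proof uses minimality. It combines Pinsker's inequality, a count of points in annuli and a separate treatment of outliers.

In the setting of [3], none of these steps is needed. The contributions are as follows:

- a complete proof of [3, Theorem 1], with the optimal rate, in which one chain of inequalities controls the diameter without compactness, dynamics or minimality;
- a short derivation of the ellipse of [3, Theorem 2], with its asymptotic meaning made precise and its constant corrected;
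- the list of all exact solutions in that balanced case.

Three ingredients are borrowed. The expansion of the affinities comes from [3, 4]. The pairing of the gradient with the configuration, and the idea that coinciding points restrain the diameter, appear in [7, Theorems 1.1 and 1.4]. Writing a covariance with two independent copies is the classical proof of Chebyshev's inequality for monotone sequences [9, §2.17].

Section 2 fixes the model. Section 3.1 contains the whole proof of the main theorem, and Sections 3.2 and 3.3 treat the balanced mixture.

## 2. PROBLEM FORMULATION

### 2.1. The SSNE cost

Data $x_1,\dots,x_n\in\mathbb R^p$ are represented by $y_1,\dots,y_n\in\mathbb R^d$. Let $f$ be positive and non-increasing, and let $g(t)=e^{-\beta t}$ with $\beta>0$. The kernel chosen in [3] has $\beta=1/2$. Set
$$F_{ij}=f\big(\tfrac1p\|x_i-x_j\|^2\big),\qquad G_{ij}=g\big(\|y_i-y_j\|^2\big).$$
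On the $N=n(n-1)$ ordered pairs $i\ne j$, define the symmetric probability distributions
$$Q_{ij}=\frac{G_{ij}}{\sum_{l\ne l'}G_{ll'}},\qquad 
P_{ij}=\begin{cases}\dfrac{F_{ij}}{\sum_{l\ne l'}F_{ll'}}&\text{(MN)},\\[3mm]
\dfrac1{2n}\Big(\dfrac{F_{ij}}{\sum_{l\ne i}F_{il}}+\dfrac{F_{ij}}{\sum_{l\ne j}F_{jl}}\Big)&\text{(RMNS)}.\end{cases}$$
Thus MN normalizes the whole matrix, while RMNS normalizes each row and then symmetrizes.

The gradient of the cost $\mathrm{KL}(P\|Q)$ with respect to $y_i$ is $4\beta\sum_{j\neq i}(P_{ij}-Q_{ij})(y_i-y_j)$. The critical points are therefore the solutions of
$$\sum_{j\ne i}(P_{ij}-Q_{ij})(y_i-y_j)=0,\qquad i=1,\dots,n.\tag{1}$$

### 2.2. The large dimensional regime

The assumptions are those of [3]. The integers $k,d$ are fixed and $p/n\to\gamma\in(0,\infty)$. Each $x_i$ is one of $\mu_1,\dots,\mu_k$, with $\|\mu_a\|=O(1)$. The class sizes satisfy $n_a/n\to c_a>0$. This holds almost surely for a sample from the mixture, and no other randomness is involved.

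The smoothness of $f$ is left implicit in [3]. We take
$$f(t)=f(0)+f'(0)t+O(t^2)\qquad(t\downarrow0),\tag{2}$$
and relax this after the proof.

As in [3], the configurations studied give all points of class $a$ a common position $\tilde y_a$. These positions are the rows of $\tilde Y\in\mathbb R^{k\times d}$. For $i\ne j$ in classes $a,b$, we write $\tilde P_{ab}=P_{ij}$ and $\tilde Q_{ab}=Q_{ij}$. Throughout, $n$ is large enough that every $n_a\ge2$.

## 3. MAIN RESULTS

Let $\mathbb 1\in\mathbb R^k$ be the vector of ones, and put
$$\nu=[n_1,\dots,n_k]^T,\qquad M_{ab}=\|\mu_a-\mu_b\|^2,\qquad \alpha=\frac{f'(0)}{pf(0)}.$$
The weighted row means of $M$ are $r_a=(M\nu)_a/n$, and its overall mean is $\bar r=\nu^TM\nu/n^2$. Define
$$h(M)_{ab}=\alpha\times\begin{cases}\bar r-M_{ab}&\text{(MN)},\\ \frac12(r_a+r_b)-M_{ab}&\text{(RMNS)}.\end{cases}$$
This is the matrix $h(M)$ of [3], written entrywise. Its prefactor is printed there as $f'(0)/(2pmf(0))$, where $m$, undefined at that point, must be read as $n$.

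### 3.1. Critical points

**Theorem 1** (Limiting equation)**.** *Let*
$$A=\mathbb 1\mathbb 1^T-h(M)-N\tilde Q,\qquad L=\operatorname{diag}(\nu)A\operatorname{diag}(\nu)-\operatorname{diag}(\nu)\operatorname{diag}(A\nu).$$
*Under either normalization, uniformly over all solutions $\tilde Y$ of (1),*
$$\max_{a,b}\|\tilde y_a-\tilde y_b\|=O(p^{-1/2})\qquad\text{and}\qquad\|L\tilde Y\|=O(p^{-1/2}).$$
*In particular, $\|L\tilde Y\|\to0$.*

*Proof.* **Step 1: $P$ is nearly uniform.** For $i,j$ in classes $a,b$, (2) gives $F_{ij}/f(0)=1+\alpha M_{ab}+O(p^{-2})$. Up to $O(p^{-2})$, the mean of this quantity is $1+\alpha r_a$ over $j\ne i$, and $1+\alpha\bar r$ over all pairs. Indeed, omitting the diagonal only multiplies $r_a$ and $\bar r$ by $n/(n-1)$.

Now $NP_{ij}$ is the ratio of $F_{ij}$ to its overall mean (MN), or the average of its ratios to the means of rows $i$ and $j$ (RMNS). Since $\frac{1+s}{1+t}=1+s-t+O(p^{-2})$ for $s,t=O(1/p)$,
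$$B:=\mathbb 1\mathbb 1^T-h(M)-N\tilde P=O(p^{-2}).\tag{3}$$
In particular, $NP_{ij}\ge1-\varepsilon$ for all $i\ne j$, with $0\le\varepsilon=O(1/p)$.

**Step 2: critical points are small.** Let $D_{ij}=\|y_i-y_j\|^2$ and $\Delta=\max D_{ij}$. We may assume $\Delta>0$. Take the inner product of (1) with $y_i$ and sum over $i$. By symmetry, this gives $\sum Q_{ij}D_{ij}=\sum P_{ij}D_{ij}$. Hence, if $D$ is the value of $D_{ij}$ at a uniformly random pair $i\ne j$,
$$\frac{\mathbb E[Dg(D)]}{\mathbb E[g(D)]}=\sum_{i\ne j}P_{ij}D_{ij}\ge(1-\varepsilon)\,\mathbb E[D].$$
Each of the events $D=0$ and $D=\Delta$ has probability at least $\rho=\min_a n_a(n_a-1)/N$, because points of one class coincide. Let $D'$ be an independent copy of $D$. Using $D\le\Delta$ and $g\le1$, we get
$$\begin{aligned}\varepsilon\Delta&\ \ge\ \mathbb E[D]\,\mathbb E[g(D)]-\mathbb E[Dg(D)]\\&\ =\ \tfrac12\,\mathbb E\big[(D-D')(g(D')-g(D))\big]\ \ge\ \rho^2\Delta\,(1-g(\Delta)).\end{aligned}\tag{4}$$
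For the last inequality, the product inside the expectation is non-negative since $g$ decreases, and we keep only the outcomes $(D,D')=(0,\Delta)$ and $(\Delta,0)$.

Thus $1-e^{-\beta\Delta}\le\varepsilon/\rho^2$. As $\rho\to\min_ac_a^2>0$, it follows that $\Delta=O(1/p)$.

**Step 3: conclusion.** Row $a$ of $L\tilde Y$ is $n_a\sum_bn_bA_{ab}(\tilde y_b-\tilde y_a)$, and $A=B+N(\tilde P-\tilde Q)$. By (1), the term $\tilde P-\tilde Q$ contributes zero. Therefore
$$(L\tilde Y)_a=n_a\sum_bn_bB_{ab}(\tilde y_b-\tilde y_a)=O\big(n^2p^{-2}\sqrt\Delta\big)=O(p^{-1/2}).\tag{5}$$
None of the constants depends on $\tilde Y$. □

If the remainder in (2) is only $o(t^{3/2})$, the same proof gives $B=o(p^{-3/2})$, and still $\|L\tilde Y\|\to0$. Section 3.3 shows that a remainder $O(t^{3/2})$ is not enough.

### 3.2. Balanced mixture: the ellipse

From now on, $k=3$, $d=1$, $n_a=n/3$ and $f'(0)<0$. The centers are $\mu_a=me_a$, with $m>0$ fixed and $e_a$ the canonical basis vectors. All rows of $F$ have the same sum, so MN and RMNS coincide.

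By Theorem 1, critical points live at scale $p^{-1/2}$, up to translation. At that scale the limiting equation can be solved explicitly.

**Theorem 2.** *Fix $z\in\mathbb R^3$ and let $\tilde Y=z/\sqrt p$. Then $\|L\tilde Y\|\to0$ if and only if $\tilde y_1=\tilde y_2=\tilde y_3$ or, for some $t\in\mathbb R$,*
$$\tilde y_1-\tilde y_3=R(3\cos t-\sqrt3\sin t),\qquad \tilde y_1-\tilde y_2=R(3\cos t+\sqrt3\sin t),$$
*where*
$$R=m\sqrt{\frac{-2f'(0)}{15\,\beta\,p\,f(0)}}.$$

*Proof.* With indices modulo 3, put
$$u_a=\tilde y_a-\tilde y_{a+1},\qquad S=u_1^2+u_2^2+u_3^2,\qquad\Pi=u_1u_2u_3.$$
The stated ellipse is the set $S=18R^2$. The $u_a$ sum to zero, so Vieta's formulas give
$$u_a^3=\tfrac12Su_a+\Pi.\tag{6}$$
The mean of $G_{ij}$ over pairs is
$$Z=1-\kappa\sum_a\big(1-g(u_a^2)\big),\qquad\kappa=\frac{2n}{9(n-1)}.$$
For $a\ne b$, we have $M_{ab}=2m^2$ and $r_a=\bar r=4m^2/3$. Hence $1-h(M)_{ab}$ equals $w:=1+\frac23\alpha m^2=1-5\beta R^2$, and
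$$(L\tilde Y)_a=\frac{n^2}9\big(\psi(u_{a-1})-\psi(u_a)\big),\qquad\psi(s)=s\Big(w-\frac{g(s^2)}Z\Big).\tag{7}$$
When $S=O(1/p)$, we have $g(u_a^2)/Z=1-\beta u_a^2+\frac29\beta S+O(p^{-2})$. By (6),
$$\psi(u_a)=\big(w-1+\tfrac5{18}\beta S\big)u_a+\beta\Pi+O(p^{-2}\sqrt S).\tag{8}$$
The term $\beta\Pi$ cancels in (7). Moreover $u_{a-1}-u_a=-3(\tilde y_a-\bar y)$, where $\bar y$ is the mean of the $\tilde y_a$. So
$$L\tilde Y=\frac{5\beta n^2}{54}\,(18R^2-S)\,(\tilde Y-\bar y\mathbb 1)+O(p^{-1/2}).$$
The leading term is a fixed vector times $n^2p^{-3/2}$, which tends to infinity. That vector is zero exactly when $\tilde Y$ is constant or $S=18R^2$. □

This statement differs from [3, Theorem 2] in two ways. First, the radius printed there corresponds to $\beta=1$. For $g(t)=e^{-t/2}$ it must be multiplied by $\sqrt2$. Second, the ellipse is presented there as a set of solutions of $L\tilde Y=0$, and is then interpreted asymptotically. The next result shows that only the asymptotic reading is valid.

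### 3.3. Balanced mixture: exact solutions and sharpness

**Proposition 1.** *For large $n,p$, equation (1) and the equation $L\tilde Y=0$ each have exactly thirteen solutions $\tilde Y$ up to translation. One is constant, six merge exactly two classes, and six place the classes at distinct, equally spaced positions. The non-constant solutions satisfy $S=18R^2+O(p^{-2})$.*

*Proof.* By (7), $L\tilde Y=0$ means that $\psi(u_1),\psi(u_2),\psi(u_3)$ have a common value $\lambda$. Equation (1) is the same condition with $w$ replaced by $N\tilde P_{12}=w+O(p^{-2})$. We treat both at once, using only $0<w<1$ and $1-w=O(1/p)$.

Suppose $\Pi\ne0$. Then (6) gives $1/u_a=(u_a^2-S/2)/\Pi$, so
$$w-\frac{g(u_a^2)}Z=\frac\lambda\Pi\Big(u_a^2-\frac S2\Big),\qquad a=1,2,3.$$
The graph of the strictly convex function $g$ meets a line at most twice. Hence $u_a^2=u_b^2$ for some $a\ne b$. Since $u_a=-u_b$ would force $\Pi=0$, we have $u_a=u_b$.

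Whether or not $\Pi$ vanishes, a non-zero solution $u$ is therefore a permutation of $s(1,-1,0)$ or of $\pm s(1,1,-2)$, with $s>0$. This gives six half-lines of each type. As $\psi$ is odd, the equations reduce on them to $\psi(s)=0$ and to $\psi(s)+\psi(2s)=0$, respectively. With $q=g(s^2)\in(0,1)$, these read
$$\frac1w=\frac{1-2\kappa}q+2\kappa,\qquad\qquad\frac1w=\frac{3(1-3\kappa)}{q+2q^4}+3\kappa\,\frac{2+q^3}{1+2q^3}.$$
Since $3\kappa<1$, both right-hand sides decrease strictly from $\infty$ to $1$ on $(0,1)$. Each half-line thus carries exactly one solution.

Both right-hand sides are at least $1+(1-3\kappa)(1/q-1)$. Hence $1-q=O(1/p)$ and $S=O(1/p)$. Taking differences in (8), and using $\sum_a(u_{a-1}-u_a)^2=3S$, gives $\frac5{18}\beta S=1-w+O(p^{-2})$. □

Symmetry is a known source of such solutions: see the three-point examples of [7] and the constructions of [10] for t-SNE. The convexity argument shows that here there are no others.

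These solutions also show that Theorem 1 is sharp. At a critical point, (5) becomes
$$L\tilde Y=-\tfrac13n^2B_{12}(\tilde Y-\bar y\mathbb 1).$$
With $\delta=1-f(2m^2/p)/f(0)$, the quantity that determines $B_{12}$ is
$$N\tilde P_{12}=\frac{1-\delta}{1-3\kappa\delta}=1-\frac\delta3+\frac{2\delta}{3n}-\frac{2\delta^2}9+O(p^{-3}).$$

- For $f(t)=e^{-t/2}$, this gives $n^2B_{12}\to m^2(m^2-12\gamma)/(18\gamma^2)$. Unless $m^2=12\gamma$, the norm $\|L\tilde Y\|$ is comparable to the diameter at every critical point. Any proof of $\|L\tilde Y\|\to0$ thus also proves that the diameter vanishes. By Proposition 1, the rate $p^{-1/2}$ is attained.
- For $f(t)=\exp(-t-t^{3/2})$ on $t\ge0$, the entry $B_{12}$ has exact order $p^{-3/2}$. The proof of Proposition 1, applied with $w=N\tilde P_{12}$, still gives critical points with $S$ of exact order $1/p$. At these points $\|L\tilde Y\|$ does not tend to zero, so differentiability of $f$ alone is insufficient.

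## 4. CONCLUDING REMARKS

The limiting equation of [3] rests on one observation. At a critical point, $P$ and $Q$ give the same mean to the squared distances. The distribution $P$ is almost uniform, whereas $Q$ favors close pairs, so the two means can agree only if all distances are small. Inequality (4) makes this quantitative for every $n$.

The class structure enters (4) only through the masses of the events $D=0$ and $D=\Delta$. Noisy data, and configurations that split a class, lie outside the theorem of [3] and would require a substitute for these two bounds. The stability of the critical points is not addressed here.
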